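# The limits of restoring balance: sharp worst-case thresholds for under/oversampling with linear SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under- and oversampling are standard remedies for class imbalance. Loffredo et al. (2024) found that mixing them, or guiding them with a generative model of the minority class, improves linear Support Vector Machines (SVMs). We bound how far such improvements can go. We consider ridge-regularized linear SVMs trained on $\alpha^+L$ minority and $\alpha^-L$ majority examples in dimension $L\to\infty$, drawn from Gaussian classes with a common covariance and Mahalanobis distance $\Delta$.

In the worst case over means and covariances, the best balanced accuracy reachable by reweighting, deleting or interpolating examples, even with knowledge of the true distribution, is exactly $\Phi(\min\{\Delta,\Delta_{\rm int}\}/2)$. Here $\Delta_{\rm int}$ is the distance at which the sample becomes linearly separable. For $\alpha^+<1$ we prove a similar ceiling for every generator trained on the minority class alone, however many points it produces. Such generators can guarantee better-than-chance accuracy if and only if $\alpha^->\Lambda(\alpha^+)$, where $\Lambda$ is explicit and exponentially large in $1/\alpha^+$. For interpolation the threshold is $\Lambda(\alpha^+)+\alpha^+$. Fisher's discriminant, by comparison, needs only $\alpha^++\alpha^->1$.

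## 1. Introduction

In medical screening, fraud detection and protein function prediction, the class of interest is often rare. The usual response is to keep the classifier and edit its training set, by removing majority examples and by duplicating or synthesizing minority ones.

Loffredo, Pastore, Cocco and Monasson (2024) studied this practice for high-dimensional linear SVMs. Their replica calculation predicts that a mixture of random under- and oversampling can outperform either one alone. Their experiments show a further gain from likelihood-informed sampling. In that protocol, a model fitted to the minority class generates new positive examples and decides which negative ones to keep. This raises the question of what a better generator, or a better selection rule, could achieve.

In this work we answer the question in the worst case over Gaussian data with a common covariance. Our upper bounds on accuracy hold even if the majority selection, the hyperparameters and the final bias are chosen by an oracle that knows the distribution.

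**Summary of the main results.** In Sec. 3.1 we find the exact worst-case performance of the best strategy that reweights, deletes or interpolates examples. It is set by the linear separability (SAT/UNSAT) transition.

In Sec. 3.2 we treat arbitrary generators trained on the minority class, when that class has fewer examples than dimensions. We determine their best worst-case signal-to-noise ratio up to a factor $\sqrt{1-\alpha^+}$.

In Sec. 3.3 we deduce the exact number of majority examples per dimension that each family needs to guarantee better-than-chance accuracy. With $0.1L$ minority examples, both need about $284L$ majority examples, against $0.9L$ for Fisher's discriminant. Between these values, restoring balance can leave the balanced accuracy arbitrarily close to $1/2$ on problems where Fisher's rule is arbitrarily close to $1$.

In Sec. 4 we give bounds for interpolating strategies at any given covariance, and for binary data.

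**Related works.** Precise asymptotics are known for specified class weights, margins and subsampling rates (Kini et al., 2021; Loffredo et al., 2024; Lyu et al., 2025; Stromberg et al., 2025). Xia & Klusowski (2026) bound the excess risk of oversampling schemes such as SMOTE (Chawla et al., 2002). Chatterji et al. (2023) and Ma et al. (2026) prove minimax bounds over all learners, in regimes where undersampling or unmodified training already has the optimal rate. Our bounds instead separate whole families of sampling strategies from other learners.

Reweighting is known to lose its effect on separable data as regularization vanishes (Byrd & Lipton, 2019; Zhai et al., 2023). We allow any ridge penalty, as well as deletions and new points. Chen & Feng (2026) bound the power of data-dependent nonnegative weights in a different setting, transfer learning with kernel SVMs. Nakayama (2026) shows that high-variance directions carrying no signal can harm the SVM. We know of no earlier sharp sample-size threshold for arbitrary minority generators.

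Several ingredients are classical:

- The separability transition is due to Cover (1965) and Gardner (1988), and to Mignacco et al. (2020) for imbalanced Gaussian mixtures.
- The description of SVMs through reduced convex hulls is due to Crisp & Burges (1999) and Bennett & Bredensteiner (2000).
- The condition that the majority class surround the minority mean appears in Owen (2007).
- We use the comparison inequality of Gordon (1985), and compute widths of cones as in Amelunxen et al. (2014).

## 2. Theoretical setting

We observe $P$ positive (minority) and $N$ negative (majority) examples $x_i\in\mathbb R^L$. They are drawn independently from $\mathcal N(\mu_\pm,C)$ with $C\succ0$, and we put $d=\mu_+-\mu_-$. We let $L\to\infty$ with $P/L\to\alpha^+$ and $N/L\to\alpha^-$, both in $(0,\infty)$.

A *problem of strength* $\Delta\in(0,\infty)$ is a sequence $(\mu_+,\mu_-,C)$ with $d^\top C^{-1}d\to\Delta^2$. We write "w.h.p." for "with probability tending to one". The standard normal distribution function and density are $\Phi$ and $\phi$.

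A sampling strategy produces finitely many points $z_k$, with labels $y_k=\pm1$ and weights $c_k\ge0$. The classifier is $\operatorname{sgn}(J\cdot x-b)$, where $(J,b)$ minimizes

$$
\sum_k c_k\,\ell\big(y_k(J\cdot z_k-b)\big)+\frac\lambda2|J|^2,\qquad\lambda>0. \tag{1}
$$

The loss $\ell:\mathbb R\to\mathbb R$ is convex and nonincreasing. The hinge loss $\ell(u)=(\kappa-u)_+$, with margin $\kappa>0$, gives the SVM of Loffredo et al.

The optimality conditions of (1) are

$$
\lambda J=\sum_k a_ky_kz_k,\qquad \sum_ka_ky_k=0,\qquad a_k\in-c_k\,\partial\ell\big(y_k(J\cdot z_k-b)\big). \tag{2}
$$

In particular $a_k\ge0$, and the $a_k$ have the same sum $A$ in both classes. If $J\neq0$, then

$$
J=\frac A\lambda(\bar z_+-\bar z_-),\qquad \bar z_\pm=\frac1A\sum_{y_k=\pm1}a_kz_k. \tag{3}
$$

### 2.1 Sampling strategies

**Interpolating strategies.** Each training point lies in the convex hull of the real examples of its class. The points, weights, loss and $\lambda$ are otherwise arbitrary. We write $\mathcal J_{\rm int}$ for the set of all resulting vectors $J$. This family contains every under/oversampling mixture, every selection or weighting rule, and SMOTE.

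**Generative strategies.** A *generator* $\mathsf G$ is a measurable map from the $P$ positive examples and an independent random seed to a finite weighted set of points in $\mathbb R^L$. Its output, which may include the real examples, is the positive training set. The negative training set is any finite weighted set in the convex hull of the real negatives. We write $\mathcal J_{\mathsf G}$ for the vectors obtained from all such negative sets, all $\lambda$ and all hinge losses. Likelihood-informed sampling has this form.

We call $\mathsf G$ *moderate* if it outputs $\exp(o(\sqrt L))$ points, each of unit weight and of norm $O(\sqrt L+\max_{i\text{ positive}}|x_i|)$. For a moderate generator we enlarge $\mathcal J_{\mathsf G}$ by allowing all convex nonincreasing losses.

### 2.2 Performance metrics

The signal-to-noise ratio of a direction is

$$
D(J)=\frac{J\cdot d}{\sqrt{J^\top CJ}},\qquad D(0)=0.
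$$

The area under the ROC curve is $\Phi(D/\sqrt2)$. The balanced accuracy (BA) is the mean of the two class-wise accuracies, and it satisfies

$$
\sup_b\mathrm{BA}(J,b)=\Phi\big(D(J)_+/2\big).
$$

An upper bound on $D$ therefore survives any recalibration of the bias. Conversely, when $D>0$ the best bias can be estimated from $\sqrt L$ held-out examples per class, at no asymptotic cost. The Bayes direction has $D\to\Delta$.

Our benchmark is Fisher's direction $J_F=\hat C^{-1}\hat d$, computed from the unmodified sample. For $\alpha^++\alpha^->1$, it is classical that on every problem of strength $\Delta$

$$
D(J_F)\to\Delta^2\sqrt{\frac{1-1/(\alpha^++\alpha^-)}{\Delta^2+1/\alpha^++1/\alpha^-}} \tag{4}
$$

in probability (see Wang & Jiang, 2018, and Appendix A). The limit tends to infinity with $\Delta$.

### 2.3 Critical distances

For a standard normal $g$, let $\psi(\beta)=\mathbb E(g-\beta)_+^2=(1+\beta^2)\Phi(-\beta)-\beta\phi(\beta)$. Define

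$$
\begin{aligned}
\Gamma_{\rm int}(r)&=\min_{\beta_+,\beta_-}\Big[\alpha^+\psi(\beta_+)+\alpha^-\psi(\beta_-)+\frac{(\beta_++\beta_-)^2}{r^2}\Big],\\
\Gamma_{\rm gen}(r)&=\min_{\beta_+,\beta_-}\Big[\alpha^+(1+\beta_+^2)+\alpha^-\psi(\beta_-)+\frac{(\beta_++\beta_-)^2}{r^2}\Big].
\end{aligned}
$$

At $r=0$ the last term is replaced by the constraint $\beta_++\beta_-=0$.

Both functions are continuous on $[0,\infty)$. They are strictly decreasing, because $\psi'<0$ forces $\beta_++\beta_->0$ at the minimizer when $r>0$. Their limits at infinity are $0$ and $\alpha^+$. We set

$$
\Delta_{\rm int}=\inf\{r:\Gamma_{\rm int}(r)<1\},\qquad \Delta_{\rm gen}=\inf\{r:\Gamma_{\rm gen}(r)<1\}.
$$

The first is always finite, and the second is finite for $\alpha^+<1$. The equation $\Gamma_{\rm int}(r)=1$ is a rewriting of the separability transition of Mignacco et al. (2020).

## 3. Theoretical results on the limits of resampling

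### 3.1 Reweighting, selection and interpolation

**Theorem 3.1.** *Let $\alpha^+,\alpha^-,\Delta>0$.*

*(a) Let $0\le r<\Delta$ satisfy $\Gamma_{\rm int}(r)<1$. There is $K=K(\alpha^\pm,r)$ with the following property. For every $\sigma\in(0,1]$ there is a problem of strength $\Delta$, whose covariance has condition number $\sigma^{-2}$, on which w.h.p.*

$$
\sup_{J\in\mathcal J_{\rm int}}D(J)\le r+K\sigma^2\Delta(1+\Delta).
$$

*(b) Let $0<r<\min\{\Delta,\Delta_{\rm int}\}$. On every problem of strength $\Delta$, w.h.p. there exist $\lambda$ and weights on the real examples, with equal totals in the two classes, for which the SVM has $D\ge r$.*

The worst-case balanced accuracy of the best interpolating strategy, chosen by an oracle, is therefore exactly

$$
\Phi\big(\tfrac12\min\{\Delta,\Delta_{\rm int}\}\big).
$$

Once the sample is separable, moving the classes further apart adds nothing to this guarantee.

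The hard problems place the excess signal along one direction $e$ of small variance. To use it, $J$ must be nearly parallel to $e$. By (3), the convex hulls of the two classes would then have to nearly meet after projection on $e^\perp$. We show that they stay far apart.

### 3.2 Generative oversampling

A generator can leave the convex hull, so the preceding argument no longer applies. There is nevertheless a ceiling.

**Theorem 3.2.** *Let $0<\alpha^+<1$ and $\alpha^-,\Delta>0$.*

*(a) Let $0\le r<\Delta$ satisfy $\Gamma_{\rm gen}(r)<1$. There is $K=K(\alpha^\pm,r)\ge1$ with the following property. For every $0<\sigma\le1/(K(1+\Delta))$ and every generator $\mathsf G$ there is a problem of strength $\Delta$, with condition number $\sigma^{-2}$, on which w.h.p.*

$$
\sup_{J\in\mathcal J_{\mathsf G}}D(J)\le r+K\sigma\Delta.
$$

*(b) There is a single generator with the following property. For every problem of strength $\Delta$ and every $0<r<\min\{\Delta,\Delta_{\rm gen}\}$, w.h.p. some $\lambda$ and some weights on the real negatives give an SVM with $D\ge r\sqrt{1-\alpha^+}$.*

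For the hinge loss, part (a) places no restriction on the number, weights or locations of the synthetic points.

The minority sample reveals little about $e$, beyond the fact that $e$ is nearly orthogonal to its span. A synthetic cloud that extends little along $-e$ must therefore extend little along most directions orthogonal to that span. Such a cloud cannot reach the majority hull. The proof makes this uniform over every choice made after the generator has run.

Parts (a) of both theorems are proved in Appendix B, and parts (b) in Appendix C.

### 3.3 How many majority examples are needed?

For $0<\alpha<1$ define

$$
\Lambda(\alpha)=\max_\beta\frac{1-\alpha(1+\beta^2)}{\psi(\beta)}.
$$

Since $\psi(\beta)+\psi(-\beta)=1+\beta^2$, we have

$$
\Gamma_{\rm gen}(0)\le1\iff\alpha^-\le\Lambda(\alpha^+),\qquad
\Gamma_{\rm int}(0)\le1\iff\alpha^-\le\Lambda(\alpha^+)+\alpha^+. \tag{5}
$$

These thresholds are sharp with or without an oracle.

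**Theorem 3.3.** *Let $0<\alpha^+<1$ and $\Delta>0$. Put $\alpha_c=\Lambda(\alpha^+)$ for generative strategies and $\alpha_c=\Lambda(\alpha^+)+\alpha^+$ for interpolating strategies.*

*(a) Suppose $\alpha^-\le\alpha_c$. For every $\varepsilon>0$ and every strategy in the family, there is a problem of strength $\Delta$ with bounded condition number on which $\sup_b\mathrm{BA}\le\frac12+\varepsilon$ w.h.p.*

*(b) Suppose $\alpha^->\alpha_c$. Some strategy in the family, using only the training data, has $D\ge c$ w.h.p. on every problem of strength $\Delta$. Here $c=c(\alpha^\pm,\Delta)>0$.*

Part (a) follows from (5) and the preceding theorems by taking $r$ and then $\sigma$ small. Part (b) is proved in Appendix C.3.

Compared with interpolation, the best minority generator thus lowers the required number of majority examples by only $P+o(L)$. The requirement itself is very large. Substituting $\psi(\beta)\sim2\phi(\beta)/\beta^3$ in the definition of $\Lambda$ gives

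$$
\Lambda(\alpha)\sim\sqrt{2\pi/\alpha}\;e^{1/(2\alpha)-3/2}\qquad(\alpha\to0).
$$

**Table 1.** Majority examples per dimension needed to guarantee better-than-chance accuracy (rounded).

| $\alpha^+$ | Fisher's rule | Minority generators | Interpolation |
|---|---|---|---|
| 0.5 | 0.5 | 1.85 | 2.35 |
| 0.2 | 0.8 | 16.6 | 16.8 |
| 0.1 | 0.9 | 284 | 284 |
| 0.05 | 0.95 | $5.8\times10^4$ | $5.8\times10^4$ |

The proofs never use $\alpha^+<\alpha^-$, so the roles of the classes can be exchanged. Suppose $\alpha^-\ge1$. Since $\Lambda(\alpha)\to0$ as $\alpha\to1$, we can retain $\alpha L$ negatives for some $\alpha<1$ with $\Lambda(\alpha)<\alpha^+$. Theorem 3.3(b) then gives a strategy whose generator is trained on the *majority* class and which beats chance on every problem. The exponential requirement is specific to synthesizing the rare class.

## 4. General covariances and categorical data

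For interpolating strategies the obstruction can be evaluated from the first two moments of a given problem. Write $\Gamma_0=\Gamma_{\rm int}(0)$, and let $C_{(k)}$ be the $k$-th largest eigenvalue of $C$.

**Proposition 4.1.** *Let $\Gamma_0<\vartheta\le1$ and $k=\lceil\vartheta L\rceil$. On every Gaussian problem, w.h.p.*

$$
\sup_{J\in\mathcal J_{\rm int}}D(J)\le(1+o(1))\,\frac{\sqrt{\alpha^+}\,|d|^2+\sqrt{\Gamma_0}\,|C^{1/2}d|}{(\sqrt\vartheta-\sqrt{\Gamma_0})\,C_{(k)}}.
$$

Loffredo et al. work with categorical data. The failure of interpolation already occurs in their simplest case, independent two-state sites.

**Proposition 4.2.** *Let $\Gamma_0<1$ and $\Delta,\varepsilon>0$. There are two product distributions on $\{0,1\}^L$, with site variances bounded below and site means differing by $O(L^{-1/2})$, for which both of the following hold.*

*(a) W.h.p., $\mathrm{BA}(J,b)\le\frac12+\varepsilon$ for all $J\in\mathcal J_{\rm int}$ and all $b$.*

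*(b) The rule $J_j=\hat d_j/\hat C_{jj}$, with its best bias, has*

$$
\mathrm{BA}\to\Phi\Big(\frac{\Delta^2}{2\sqrt{\Delta^2+1/\alpha^++1/\alpha^-}}\Big)\quad\text{in probability.}
$$

Both propositions are proved in Appendix D.

## 5. Discussion and perspectives

Our results are compatible with the gains that Loffredo et al. observe on particular datasets. They show that, for Gaussian data below the thresholds of Table 1, refining the mixing ratio, the selection rule or the minority generator cannot turn those gains into a guarantee.

Methods that escape the bounds must leave the two families of Sec. 2.1. One option is to whiten the features with the majority data. Another is to let the generator see those data, as proposed by Sharma et al. (2018), Ai et al. (2023) and Park (2026). Theorem 3.2 gives a worst-case reason for that design.

Three questions remain open. The bounds in Theorem 3.2 differ by the factor $\sqrt{1-\alpha^+}$. That theorem is proved for Gaussian data only. Finally, above the thresholds we have not determined the exact worst-case accuracy of strategies that have no oracle.

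## A. Details on the Gaussian estimates

Let $I_\pm$ index the two classes. For Gaussian data we write

$$
x_i=\mu_\pm\pm C^{1/2}g_i\qquad(i\in I_\pm),
$$

with independent standard Gaussian vectors $g_i$. The width of a compact set is $\omega(H)=\mathbb E\max_{v\in H}g\cdot v$. The width of a cone means the width of its intersection with the unit ball.

**Lemma A.1 (Gordon).** *Let $Z$ be an $m\times n$ standard Gaussian matrix. Let $T$ be a nonempty compact subset of the unit sphere of $\mathbb R^n$, and $H$ a nonempty compact subset of the unit ball of $\mathbb R^m$. For $u>0$, with probability at least $1-e^{-u^2/2}$,*

$$
\min_{t\in T}\max_{v\in H}v\cdot Zt\ \ge\ \omega(H)-\omega(T\cup\{0\})-1-u.
$$

*Proof.* With independent standard Gaussians $\gamma,g,h$, Gordon's inequality reads

$$
\mathbb E\min_t\max_v\,(v\cdot Zt+\gamma|v|)\ge\mathbb E\min_t\max_v\,(g\cdot v+|v|\,h\cdot t).
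$$

The right side is at least $\omega(H)-\omega(T\cup\{0\})$. Removing $\gamma|v|$ costs at most $\mathbb E|\gamma|\le1$. The min-max is 1-Lipschitz in $Z$, so Gaussian concentration gives the tail bound. ∎

Let $\mathcal T\ne\{0\}$ be a closed convex cone. Applying the lemma to $Z$ and to $Z^\top$ gives, w.h.p.,

$$
|Zt|\ge\big(\sqrt m-\omega(\mathcal T)-o(\sqrt L)\big)|t|\quad\text{for all }t\in\mathcal T, \tag{6}
$$

$$
\max_{t\in\mathcal T,\,|t|\le1}v\cdot Zt\ge\omega(\mathcal T)-\sqrt m-o(\sqrt L)\quad\text{for all unit }v. \tag{7}
$$

We need two cones. In the second, $\tau>0$ is any sequence with $L\tau^2\to1/\alpha^++r^2$:

$$
\begin{aligned}
\mathcal T_{\rm int}(r)&=\Big\{(rA/\sqrt L,\,a):a\in\mathbb R_+^{P+N},\ \textstyle\sum_{I_+}a_i=\sum_{I_-}a_i=A\Big\},\\
\mathcal T_{\rm gen}(r)&=\Big\{(\tau A,\,a):a\in\mathbb R_+^{N},\ \textstyle\sum_{I_-}a_i=A\Big\}.
\end{aligned}
$$

**Lemma A.2.** *For $r\ge0$, $\ \omega(\mathcal T_{\rm int}(r))^2/L\to\Gamma_{\rm int}(r)$ and $\omega(\mathcal T_{\rm gen}(r))^2/L\to\Gamma_{\rm gen}(r)-\alpha^+$.*

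*Proof.* The maximum of $h\cdot t$ over a closed convex cone intersected with the unit ball is the distance from $h$ to the polar cone. A vector $p$ is in the polar of $\mathcal T_{\rm int}(r)$ exactly when

$$
rp_0/\sqrt L+\max_{I_+}p_i+\max_{I_-}p_i\le0.
$$

The squared distance is therefore

$$
\min_{\beta_\pm}\Big[\big(h_0+\sqrt L(\beta_++\beta_-)/r\big)^2+\sum_{I_+}(h_i-\beta_+)_+^2+\sum_{I_-}(h_i-\beta_-)_+^2\Big],
$$

with the first term replaced by the constraint $\beta_++\beta_-=0$ when $r=0$.

Divided by $L$, the bracket converges pointwise in probability to the coercive function defining $\Gamma_{\rm int}(r)$. By convexity the convergence is locally uniform and the minima converge. The distance is 1-Lipschitz in $h$, so it differs from its mean by $O_{\mathbb P}(1)$. This proves the first limit.

For $\mathcal T_{\rm gen}(r)$ the squared distance is $\min_\beta[(h_0+\beta/\tau)^2+\sum_{I_-}(h_i-\beta)_+^2]$. The same argument applies, together with the identity

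$$
\frac{\beta^2}{1/\alpha^++r^2}=\min_{\beta_+}\Big[\alpha^+\beta_+^2+\frac{(\beta_++\beta)^2}{r^2}\Big].\qquad∎
$$

**Fisher's rule.** We also need (4) in dimension $m\asymp L$, when $\hat C$ is a normalized Wishart matrix independent of $\hat d$, with $\nu$ degrees of freedom and $m/\nu\to\gamma<1$. By affine invariance take $C=I$. Then

$$
d\cdot\hat d/|\hat d|=\Delta^2/\sqrt{\Delta^2+m/P+m/N}+o_{\mathbb P}(1).
$$

Given $\hat d$, the law of $\hat C^{-1}\hat d$ is rotationally symmetric about $\hat d$. Its squared cosine with $\hat d$ tends to $1-\gamma$, because the first two inverse Marchenko–Pastur moments are $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$. Hence

$$
D(J_F)=\Delta^2\sqrt{\frac{1-\gamma}{\Delta^2+m/P+m/N}}+o_{\mathbb P}(1). \tag{8}
$$

## B. Details on the ceilings

### B.1 The hard problems

Draw $e$ uniformly on the unit sphere and put $\Pi=I-ee^\top$. With an independent standard Gaussian $g_*$, set

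$$
C=\Pi+\sigma^2ee^\top,\qquad\mu_+\sim\mathcal N(0,C),\qquad d=\sigma\sqrt{\Delta^2-r^2}\;e+\frac r{\sqrt L}\Pi g_*.
$$

We prove both ceilings w.h.p. over the problem and the sample together. By averaging, we can then fix for each $L$ a realization of the problem for which $|\Pi g_*|^2/L\to1$ and the conditional failure probability tends to zero. This sequence has strength $\Delta$.

We have $J^\top CJ\ge|\Pi J|^2$ and $|\Pi d|\to r$. So $D(J)\le r+o(1)$ if $J\cdot e\le0$, and otherwise

$$
D(J)\le r+o(1)+\sigma\Delta\,\frac{J\cdot e}{|\Pi J|}. \tag{9}
$$

### B.2 Proof of Theorem 3.1(a)

Expand each training point in (2) as a convex combination of real examples. Every $J\in\mathcal J_{\rm int}$ then satisfies

$$
\lambda J=Ad+C^{1/2}\sum_ia_ig_i,\qquad t=(rA/\sqrt L,a)\in\mathcal T_{\rm int}(r). \tag{10}
$$

Thus $\lambda\Pi J=\Pi Zt$, where $Z$ has columns $g_*$ and $(g_i)$. Given $e$, the matrix $\Pi Z$ is standard Gaussian on $e^\perp$. Since $\Gamma_{\rm int}(r)<1$, (6) and Lemma A.2 give, w.h.p. and simultaneously for all $J$,

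$$
\lambda|\Pi J|\ge\tfrac12\big(1-\sqrt{\Gamma_{\rm int}(r)}\big)\sqrt L\,|t|.
$$

Also $A\le\sqrt P\,|t|$, and $\sum_i(e\cdot g_i)^2\le4(P+N)$ w.h.p. Hence

$$
\lambda J\cdot e\le\sigma\big(\Delta\sqrt P+2\sqrt{P+N}\big)|t|.
$$

Substituting both bounds in (9) proves the claim. ∎

### B.3 Proof of Theorem 3.2(a)

Fix the constants

$$
c=\sqrt{1-\alpha^+}-\sqrt{\Gamma_{\rm gen}(r)-\alpha^+}>0,\qquad K_0=3+\sqrt{\alpha^-},\qquad\eta=\frac c{60K_0}.
$$

By taking $K$ large we may assume $\sigma(\Delta+K_0)\le\eta$ and $\sigma\le\frac12\eta\sqrt{1-\alpha^+}$. We will show that, w.h.p.,

$$
\big|J/|J|-e\big|>\eta\quad\text{for all nonzero }J\in\mathcal J_{\mathsf G}. \tag{11}
$$

This suffices. A unit vector $v$ with $v\cdot e>0$ satisfies $|v-e|^2\le2|\Pi v|^2$, so (9) and (11) give $D\le r+o(1)+\sqrt2\,\sigma\Delta/\eta$.

**Step 1: what the generator knows.** Let $\mathcal F$ be the σ-field of the positive examples and the seed. Let $V$ be the linear span of the positives and $W=V^\perp$, with orthogonal projections $\Pi_V,\Pi_W$. Put $\bar e=\Pi_We/|\Pi_We|$.

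Since $C^{-1}=I+(\sigma^{-2}-1)ee^\top$, the density of the positives given $e$ depends on $e$ only through $\Pi_Ve$. Hence, given $\mathcal F$, the vector $\bar e$ is uniform on the unit sphere of $W$.

The space $C^{-1/2}V$ is uniformly distributed and independent of $e$. The squared norm $\rho$ of the projection of $e$ on it therefore tends to $\alpha^+$. For $y$ in this space,

$$
(e\cdot C^{1/2}y)^2\le\sigma^2\rho|y|^2,\qquad|C^{1/2}y|^2\ge(1-\rho)|y|^2.
$$

So $|e-\bar e|^2\le2|\Pi_Ve|^2\le2\sigma^2\rho/(1-\rho)$, which is at most $\eta^2$ w.h.p.

**Step 2: the majority hull.** Let $x_0=(P+1)^{-1}\sum_{I_+}x_i$. Given $(e,\mathcal F)$, the mean $\mu_+$ has law $\mathcal N(x_0,C/(P+1))$. We can thus write $x_0-\mu_+=C^{1/2}g_0/\sqrt{P+1}$, where $g_0$ is standard Gaussian and independent of $e$, $\mathcal F$, $g_*$ and $(g_i)_{I_-}$.

For a probability vector $\pi$ on $I_-$, define

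$$
q=x_0-\sum_{I_-}\pi_ix_i=d+C^{1/2}\Big(\frac{g_0}{\sqrt{P+1}}+\sum_{I_-}\pi_ig_i\Big).
$$

Put $\tau^2=1/(P+1)+r^2/L$, $t=(\tau,\pi)\in\mathcal T_{\rm gen}(r)$ and $s=\sqrt L\,|t|$. For large $L$ we have $1\le s\le L$.

Then $\Pi q=\Pi Zt$, where $Z$ has columns $\tau^{-1}(g_0/\sqrt{P+1}+rg_*/\sqrt L)$ and $(g_i)_{I_-}$. This is a standard Gaussian matrix independent of $(e,\mathcal F)$.

W.h.p. $\|Z\|\le(K_0-1)\sqrt L$ and $\sum_{i\in I_-\cup\{0\}}(e\cdot g_i)^2\le K_0^2L$. Consequently the following event $E$ holds w.h.p.:

$$
|e-\bar e|\le\eta,\qquad\text{and for all }\pi:\quad|e\cdot q|\le\eta s,\quad|q|\le K_0s. \tag{12}
$$

**Step 3: convex sets that come close to $e$.** A *chain* is a family of sets indexed by a subset of $\mathbb R$ and monotone under inclusion.

**Lemma B.1.** *Let $\mathcal S$ be a family of nonempty compact convex subsets of the unit ball. Suppose it is determined by $\mathcal F$ and is a union of $e^{o(L)}$ chains. Then w.h.p. every $S\in\mathcal S$ with $\operatorname{dist}(e,S)\le\eta$ has the following property:*

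$$
\text{for every }\pi\text{ there is }v'\in S\text{ with }\ v'\cdot e\le-\eta\ \text{ and }\ v'\cdot q\ge cs/2. \tag{13}
$$

*Proof.* Condition on $\mathcal F$, and let $u$ be uniform on the unit sphere of $W$. A 1-Lipschitz function of $u$ deviates from its mean by $\eta$ or more, in a given direction, with probability at most $\epsilon=\exp(-(L-P-2)\eta^2/2)$. Call $S$ *thin* if $\mathbb E\operatorname{dist}(u,S)>3\eta$, and *wide* otherwise.

Suppose $S$ is thin. On $E$, the inequality $\operatorname{dist}(e,S)\le\eta$ implies $\operatorname{dist}(\bar e,S)\le2\eta$. By Step 1 this has probability at most $\epsilon$.

Suppose now that $S$ is wide. Condition also on $e$, with $|e-\bar e|\le\eta$, and let $S_0=\{v\in S:v\cdot e\le5\eta\}$. Take a fresh standard Gaussian $g$ and set $u=\Pi_Wg/|\Pi_Wg|$. With probability $1-o(1)$, uniformly in $S$, both $u\cdot e\le\eta$ and $\operatorname{dist}(u,S)\le4\eta$. The point $v\in S$ nearest to $u$ then lies in $S_0$ and satisfies

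$$
g\cdot\Pi v\ge|\Pi_Wg|-4\eta|g|-|g\cdot e|.
$$

In particular $S_0$ is nonempty. On the complementary event, $\max_{S_0}g\cdot\Pi v\ge-|g|$. Therefore, for large $L$,

$$
\omega(\Pi S_0)\ge\big(\sqrt{1-\alpha^+}-5\eta\big)\sqrt L.
$$

Apply Lemma A.1 with $H=\Pi S_0$ and with $T$ the set of unit vectors of $\mathcal T_{\rm gen}(r)$, and use Lemma A.2. Except with probability $e^{-\eta^2L/2}$, every $\pi$ admits $v_1\in S_0$ with

$$
v_1\cdot\Pi q\ge(c-7\eta)s.
$$

Next, $-\bar e$ is also uniform given $\mathcal F$. So, except with probability $\epsilon$, some $v_0\in S$ has $|v_0+\bar e|\le4\eta$. On $E$ this gives $v_0\cdot e\le-1+5\eta\le-\frac12$.

By convexity, $v'=(1-12\eta)v_1+12\eta v_0$ belongs to $S$. On $E$ it satisfies

$$
v'\cdot e\le5\eta-6\eta=-\eta,\qquad v'\cdot q\ge(c-8\eta-24K_0\eta)s\ge cs/2.
$$

Thus, for a wide $S$, the probability that $E$ holds and (13) fails is at most $\epsilon+e^{-\eta^2L/2}$.

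It remains to treat all $S$ at once. Along a chain, the events $\{\operatorname{dist}(\bar e,S)\le2\eta\}$ for thin $S$ are nested. So are the events $E\cap\{(13)\text{ fails}\}$ for wide $S$. Each of the two unions is a countable increasing union, and so obeys the same bound as a single event. A union bound over the $e^{o(L)}$ chains finishes the proof. ∎

**Step 4: the contradiction.** Translate all points so that $x_0$ is the origin. This leaves $J$ unchanged, because the bias is not penalized. Work on $E$ and on the event of Lemma B.1, for the family $\mathcal S$ defined in Step 5.

Suppose that $v=J/|J|$ violates (11). In (3) we have $\bar z_-=-q$ for some $\pi$, so $\bar z_++q=\gamma v$ with $\gamma>0$. By (12),

$$
v\cdot\bar z_+\ge-v\cdot q\ge-(K_0+1)\eta s. \tag{14}
$$

Step 5 provides a set $S\in\mathcal S$ such that

$$
v\in S,\qquad v'\cdot\bar z_+\ge-2(K_0+1)\eta s\quad\text{for all }v'\in S. \tag{15}
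$$

Then $\operatorname{dist}(e,S)\le\eta$, so we can take $v'$ as in (13). Since $v'\cdot v\le v'\cdot e+\eta\le0$,

$$
0\ge\gamma\,v'\cdot v=v'\cdot\bar z_++v'\cdot q\ge\big(c/2-2(K_0+1)\eta\big)s>0.
$$

This contradiction proves (11).

**Step 5: the family $\mathcal S$.** Here $k$ ranges over the generator's output, which is determined by $\mathcal F$.

*Hinge loss, arbitrary generator.* For $0<A\le\sum_kc_k$, consider the reduced convex hull

$$
R_A=\Big\{\sum_kp_kz_k:\ 0\le p_k\le c_k/A,\ \sum_kp_k=1\Big\}.
$$

For $j=1,\dots,L$ let

$$
S_{A,j}=\big\{v':|v'|\le1,\ \ v'\cdot z\ge-(K_0+1)\eta j\ \text{ for all }z\in R_A\big\}.
$$

These sets are compact and convex, contain $0$, and increase with $A$. They form $L$ chains.

In (2), $a_k=c_k$ when $J\cdot z_k-b<\kappa$, and $a_k=0$ when $J\cdot z_k-b>\kappa$. So $\bar z_+$ minimizes $v\cdot z$ over $R_A$, for the value of $A$ in (3). Take $j=\lceil s\rceil$. Then (14) gives $v\in S_{A,j}$. The rest of (15) follows from $\bar z_+\in R_A$ and $j\le2s$.

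*Arbitrary loss, moderate generator.* On an $\mathcal F$-measurable event of probability $1-o(1)$, all $n$ output points have norm $O(\sqrt L)$. Define the *type* of a vector $v'$ in the unit ball as the multiset $\{\lfloor v'\cdot z_k/\eta\rfloor\}_k$. There are at most $(n+1)^{O(\sqrt L)}=e^{o(L)}$ types. For each type that occurs, let $\mathcal S$ contain the closed convex hull of the vectors of that type, as a one-element chain.

If $v'$ has the type of $v$, some permutation $\varphi$ satisfies $v'\cdot z_k\ge v\cdot z_{\varphi(k)}-\eta$ for all $k$. Since $\ell$ is convex and $c_k=1$, the sequences $(a_k)$ and $(v\cdot z_k)$ are oppositely ordered. The rearrangement inequality gives

$$
v'\cdot\bar z_+\ge v\cdot\bar z_+-\eta.
$$

This inequality extends to the closed convex hull. Together with (14) and $s\ge1$, it yields (15). ∎

## C. Details on the matching strategies

### C.1 Attainable directions

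**Interpolation.** Choose any probability weights on each class, with weighted means $\bar z_\pm$. For large $\lambda$, the pair $J=(\bar z_+-\bar z_-)/\lambda$, $b=0$ puts every example in the linear part of the hinge. It therefore solves (2) with $a_k=c_k$. So every vector of

$$
\mathcal A=\operatorname{conv}\{x_i\}_{I_+}-\operatorname{conv}\{x_i\}_{I_-}
$$

is attainable up to a positive factor.

**Generation.** Let $\bar x$ be the mean of the positives. In this appendix, $V=\operatorname{span}\{x_i-\bar x\}_{I_+}$ and $W=V^\perp$. The generator outputs the points $\bar x\pm Rf_j$ with unit weights, where $(f_j)$ is an orthonormal basis of $V$ and $R=L^2\max_{I_+}|x_i-\bar x|$.

The convex hull of this output contains the ball of radius $R/\sqrt P$ about $\bar x$ in $\bar x+V$. W.h.p. $R\ge L^2\|C\|^{1/2}/2$, and all negatives lie within $L\|C\|^{1/2}$ of $\bar x$. Hence, for any probability weights on the negatives with mean $\bar z_-$, the hull contains

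$$
\bar z_+=\bar x+\Pi_V(\bar z_--\bar x).
$$

Take $J=\Pi_W(\bar x-\bar z_-)/\lambda=(\bar z_+-\bar z_-)/\lambda$ and $b=J\cdot\bar x-\kappa$. Every synthetic point sits at the kink of the hinge, so its coefficient $a_k$ may be anything in $[0,1]$. For large $\lambda$, every negative is in the linear part. Thus (2) holds, and every vector of

$$
\mathcal A=\Pi_W\big(\bar x-\operatorname{conv}\{x_i\}_{I_-}\big)
$$

is attainable up to a positive factor.

**Common description.** Let $\bar g$ be the mean of $(g_i)_{I_+}$, and define the following objects.

| | Interpolation | Generation |
|---|---|---|
| Subspace $U$ | $\mathbb R^L$ | $(C^{-1/2}V)^\perp$ |
| Matrix $B$ | $C$ | $C^{1/2}\Pi_WC^{1/2}$ |
| Polytope $\mathcal K$ | $\operatorname{conv}\{g_i\}_{I_+}+\operatorname{conv}\{g_i\}_{I_-}$ | $\Pi_U(\bar g+\operatorname{conv}\{g_i\}_{I_-})$ |
| Factor $\chi$ | $1$ | $\sqrt{1-\alpha^+}$ |

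In the second case $U$ is uniformly distributed, and independent of $\bar g$ and of the negatives.

In both cases $m=\dim U$ satisfies $m/L\to\chi^2$, and $\theta=\Pi_UC^{-1/2}d$ satisfies $|\theta|\to\chi\Delta$ in probability. The matrix $B$ is positive definite on $U$ and vanishes on $U^\perp$. The vectors $J\in\mathcal A$ correspond to

$$
w=C^{1/2}J=B(\theta+\xi),\quad\xi\in\mathcal K,\qquad\text{with }D(J)=\theta\cdot w/|w|. \tag{16}
$$

Below, $\Gamma_\bullet$, $\Delta_\bullet$ and $\mathcal T_\bullet$ refer to the family under consideration.

### C.2 Proof of Theorems 3.1(b) and 3.2(b)

Let $0\le r'<\Delta_\bullet$, and let $g_*$ be an auxiliary standard Gaussian vector in $U$. In the generative case take $\tau^2=1/P+r'^2/L$. As in Appendix B, there is a standard Gaussian matrix $Z$ with $m$ rows such that

$$
Z\,\mathcal T_\bullet(r')=\big\{A(\xi+r'g_*/\sqrt L):A\ge0,\ \xi\in\mathcal K\big\}, \tag{17}
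$$

where $A$ is the parameter in the definition of the cone.

Since $\Gamma_\bullet(r')>1$, Lemma A.2 shows that the right side of (7) is positive. So w.h.p. the convex cone (17) is all of $U$. Choose $t_1,t_2\in\mathcal T_\bullet(r')$ with $Zt_1=-Zt_2\ne0$. Their sum has $A>0$ and lies in the kernel of $Z$. Thus $-r'g_*/\sqrt L\in\mathcal K$ w.h.p.

Use this for $r'=0$ and for some $r'\in(r,\Delta_\bullet)$. By convexity, $-\chi r\,g_*/|g_*|\in\mathcal K$ w.h.p. Given $U$, the law of $\mathcal K$ is rotation invariant, and $\mathcal K$ is independent of $g_*$. Hence any vector of $U$ with norm $\chi r$ that depends only on $U$ and on the problem lies in $\mathcal K$ w.h.p.

Let $\xi$ minimize $(\theta+\xi)^\top B(\theta+\xi)$ over $\xi\in U$ with $|\xi|\le\chi r$. W.h.p. $|\theta|>\chi r$. Then $|\xi|=\chi r$, and $w=B(\theta+\xi)$ is a negative multiple of $\xi$. Both $B$ and $\theta$ are determined by $U$ and the problem, so $\xi\in\mathcal K$ w.h.p. Finally,

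$$
\theta\cdot w=(\theta+\xi)^\top B(\theta+\xi)-\xi\cdot w\ge\chi r\,|w|,
$$

and (16) gives $D\ge\chi r$. ∎

### C.3 Proof of Theorem 3.3(b)

By (5), $\Gamma_\bullet(0)>1$. Apply (7) and (17) with $r'=0$, and note that $A\le\sqrt P\,|t|$ in both cones. W.h.p. the support function of $\mathcal K$ is at least some $c_1=c_1(\alpha^\pm)>0$ in every unit direction. So $\mathcal K$ contains the ball of radius $c_1$ about the origin of $U$.

The polytope $\mathcal A$ is computable from the data. The strategy distinguishes two cases.

If $0\notin\mathcal A$, choose the shortest vector $J$ of $\mathcal A$. It has positive inner product with every vector of $\mathcal A$. Equivalently, $w\cdot(\theta+\xi)>0$ for all $\xi\in\mathcal K$. Taking $\xi=-c_1w/|w|$ gives $D(J)\ge c_1$.

If $0\in\mathcal A$, then almost surely $0$ is an interior point, relative to $W$ in the generative case. Indeed, given the centered positives and the negatives, $\mathcal A$ is a fixed polytope translated by a nondegenerate Gaussian vector. Every direction is then attainable by solving a linear program, and we choose Fisher's.

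- For interpolation, $\alpha^++\alpha^-\ge2\Gamma_{\rm int}(0)>2$, so (4) applies.
- For generation, we project the data on $W$ and estimate the covariance from the negatives. The projected problem has Mahalanobis distance $|\theta|\to\chi\Delta$. Also $\alpha^-/2\ge\Gamma_{\rm gen}(0)-\alpha^+>1-\alpha^+$. So (8) applies with $\nu=N-1$.

In both cases $D$ exceeds a positive constant w.h.p. ∎

## D. Details on general covariances and binary data

### D.1 Proof of Proposition 4.1

The representation (10) holds for any problem, with $(0,a)\in\mathcal T_{\rm int}(0)$. The variables $h_i=g_i\cdot C^{1/2}d/|C^{1/2}d|$ are independent standard normals. By Lemma A.2 and concentration, w.h.p. and for all such $a$,

$$
\lambda J\cdot d=A|d|^2+|C^{1/2}d|\;h\cdot a\le(1+o(1))\big(\sqrt{\alpha^+}|d|^2+\sqrt{\Gamma_0}\,|C^{1/2}d|\big)\sqrt L\,|a|.
$$

Within the span of the top $k$ eigenvectors of $C$, let $U$ be a subspace of dimension $k-1$ orthogonal to $C^{-1/2}d$. By (6),

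$$
\lambda|C^{1/2}J|=\Big|C\Big(AC^{-1/2}d+\sum_ia_ig_i\Big)\Big|\ge C_{(k)}\Big|\Pi_U\sum_ia_ig_i\Big|\ge C_{(k)}\big(\sqrt\vartheta-\sqrt{\Gamma_0}-o(1)\big)\sqrt L\,|a|.
$$

Dividing proves the claim. ∎

### D.2 Proof of Proposition 4.2

We use the following case of Theorem II of Oymak & Tropp (2018). Let $Z$ be an $m\times n$ matrix of independent uniform signs, with $m\asymp n\to\infty$. Let $T$ be a nonempty closed subset of the unit sphere with $\sqrt m-\omega(T)\ge\varrho\sqrt m$ for a fixed $\varrho>0$. Then $\min_{t\in T}|Zt|\ge\frac12(\sqrt m-\omega(T))$ w.h.p.

Fix $\Gamma_0<\vartheta'<\vartheta<1$, a small $p>0$ and a large integer $j$. The first $\lceil\vartheta L\rceil$ sites are fair bits in both classes. The remaining sites have means $p\pm\beta/(2\sqrt L)$, where $\beta^2=\Delta^2p(1-p)/(1-\vartheta)$. Thus $|d|^2\to\Delta^2p(1-p)$. Split $x=(x',x'')$ and $J=(J',J'')$ accordingly.

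**(a)** Rescale a nonzero $J\in\mathcal J_{\rm int}$ so that $J=\sum_ia_iy_ix_i$, with $(0,a)\in\mathcal T_{\rm int}(0)$ and $|a|=L^{-1/2}$. Since $\sum_ia_iy_i=0$, we have $J'=\frac12Za$ for a matrix $Z$ of independent uniform signs.

The centered data matrix has independent bounded entries, so its operator norm is $O(\sqrt L)$ w.h.p. Hence $|J'|\le K$ and $|J''|\le K(1+\Delta)$, with $K$ independent of $p$ and $j$.

Divide the fair sites into a fixed number of blocks, so that deleting any $j$ blocks leaves at least $\vartheta'L$ sites. Apply the cited theorem and Lemma A.2 to each of the finitely many remainders. W.h.p., for all $a$, the vector $J'$ has norm at least $c_2$ on each remainder, where $c_2>0$ is independent of $p$ and $j$.

After deleting its $j$ entries of largest magnitude, $J'$ therefore has norm at least $c_2$ and entries at most $K/\sqrt j$. Apply the Berry–Esseen theorem to these sites, and then add back the independent deleted ones. The distribution function $F$ of $J'\cdot x'$, which is the same in both classes, satisfies

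$$
|F(u)-F(u')|\le|u-u'|/c_2+O(j^{-1/2}).
$$

Up to a constant, the rest of the score is $Y=J''\cdot(x''-p\mathbf 1)$. In either class it is independent of $x'$, and for large $L$

$$
\mathbb EY^2\le|J''|^2(2p+|d|^2)=O\big(p(1+\Delta)^4\big).
$$

For every $b$, the probabilities of a positive prediction in the two classes thus differ by $O(\sqrt p\,(1+\Delta)^2+j^{-1/2})$. Choosing $p$ small and $j$ large proves (a).

**(b)** The estimates $\hat C_{ll}$ converge uniformly over the sites $l$ to the limiting site variances, which are bounded below. The $\hat d_l$ are independent across sites. The law of large numbers gives

$$
J\cdot d\to\Delta^2,\qquad\operatorname{Var}_\pm(J\cdot x)\to\Delta^2+1/\alpha^++1/\alpha^-.
$$

Hoeffding's inequality gives $\max_l|J_l|\to0$ in probability. The test scores are therefore asymptotically normal in each class, which yields the stated limit. ∎
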